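# Tight Lower Bounds for Path Abstraction Beyond Expected Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction replaces a set of states of a Markov reward model by two numbers for each pair of an input and an output state, and it preserves reachability probabilities and expected rewards. We ask how many real numbers are needed to preserve the reachability probability and another property of the accumulated reward, exactly and in every surrounding model. The transition graph is fixed and its probabilities and rewards vary. The stored numbers may be any functions of them that are continuous on a dense open set. For every continuous property and every graph with one input and one output, the answer is $\min\{\mathrm{rk},2c\}$. Here the rank $\mathrm{rk}$ depends only on the property, and $c$ is the cyclomatic number of the graph. For properties of infinite rank, which include reward-bounded reachability, quantiles and conditional value-at-risk, the answer is $2c$ for any number of inputs and outputs.

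## 1 Introduction

A Markov reward model (MRM) is a Markov chain whose transitions carry rewards, such as time or energy. Model checkers answer many queries about the reward accumulated on the way to a goal. They compute its expectation and variance, the probability that it stays within a budget, its quantiles, and its conditional value-at-risk (CVaR).

*Path abstraction*, due to Ábrahám et al. [2], replaces all paths through a set of states by direct transitions. Hartmanns and Modderman proved it correct for arbitrary sets [10], extended it to expected rewards [11], and mechanised the extension [12]. In [11], a new transition stores a probability and a normalised expected reward, however large the abstracted set is. We study how far this extends to other queries.

There are two obvious ways to summarise a set of states. One stores moments of the accumulated reward, as expectation semirings do [13]. The other stores the transitions themselves. The closest earlier work on the limits of the first approach comes from distributional reinforcement learning. Rowland et al. [16] and Marthe et al. [14] show that finite families of *expected utilities* closed under Bellman updates consist of exponential polynomials. These results assume that the stored numbers are linear in the distribution, and [14] notes that CVaR and quantiles are not known to belong to any closed family. Cho et al. [6] give a negative result for quantiles. None of these works determines how much must be stored for a given graph.

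*Contributions.* We show that the better of the two obvious summaries is exactly optimal in the following cases. Summaries must be exact in every context and continuous on a dense open set, but they may be nonlinear and tailored to the graph.

- For a continuous property $\Phi$ and a graph $G$ with one input and one output, exactly $\min\{\mathrm{rk}\,\Phi,\,2c(G)\}$ numbers are needed.
- If $\Phi$ has infinite rank, exactly $2c(G)$ numbers are needed on every graph. This is two per transition, minus two per non-input state.
- In both cases the lower bound also applies to replacing the set by a smaller MRM, with no assumption on how that MRM is chosen. For real rewards, single ordinary transitions therefore suffice for a continuous property only if it is a function of the two quantities preserved in [11].

The lower bound has two steps. First, we show that on every graph with one input and one output, the first $2c(G)$ moments are locally independent. Second, we shrink the rewards, which makes every property of rank at least $N$ reveal approximations of the first $N$ moments.

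The formula is analogous to Dynkin's theorem that a sufficient statistic is trivial unless the sample size exceeds the rank of the family [9]. Dimension bounds for real-valued messages appear in Abelson's work [1]. Other borrowed arguments are credited where they are used.

## 2 Background

Throughout, rewards lie in a fixed set $K$, which is either $\mathbb R$ or $[0,\infty)$. We also fix an arbitrary $q\ge1$ and put $w(u)=(1+|u|)^q$. We write $|\mu|$ for the mass of a non-negative measure, $\delta_a$ for the unit mass at $a$, and $\delta_a*\mu$ for $\mu$ shifted by $a$.

### 2.1 Markov Reward Models and Properties

As in [11], MRMs are finite and substochastic. The probability $\mathbf P(y)$ of a path $y$ is the product of its transition probabilities, and its reward $R(y)$ is the sum of its transition rewards. An MRM has an initial state and a different goal state. Its **reward measure** is
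$$\mu=\sum_y \mathbf P(y)\,\delta_{R(y)},$$
where $y$ ranges over the paths from the initial state up to the first visit of the goal. The reachability probability is $|\mu|$, and the expected reward is $\int u\,d\mu$.

**Definition 1.** Let $\mathfrak M$ be the set of Borel measures $\mu$ on $K$ with $0<|\mu|\le1$ and $\int w\,d\mu<\infty$. A **property** is a function $\Phi\colon\mathfrak M\to\mathbb R$. It is **continuous** if $\Phi(\mu_j)\to\Phi(\mu)$ whenever $\mu_j\to\mu$ weakly in $\mathfrak M$ and $\int w\,d\mu_j$ stays bounded.

For example, the $k$-th moment is continuous if $q>k$.

### 2.2 Fragments and Contexts

**Definition 2.** A **shape** $G=(A,I,O,E)$ consists of a finite set $A$ of states, a non-empty set $I\subseteq A$ of inputs, a finite set $O$ of outputs disjoint from $A$, and transitions $E\subseteq A\times(A\cup O)$. Every state must lie on a path from an input to an output. The **cyclomatic number** of $G$ is
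$$c(G)=|E|-|A\setminus I|.$$
A **labelling** $x=(p_e,r_e)_{e\in E}$ has $p_e>0$ and $r_e\in K$, with outgoing probability at most $1$ at each state. We write $X_G$ for the set of labellings and call $(G,x)$ a **fragment**.

With one input and one output, $c(G)$ is McCabe's cyclomatic complexity [15].

For $s\in I$ and $t\in O$, let $\Pi_{st}$ be the set of paths from $s$ to $t$, and put
$$\mu^x_{st}=\sum_{y\in\Pi_{st}}\mathbf P(y)\,\delta_{R(y)}.$$
Let $|y|_e$ count the occurrences of the transition $e$ in $y$. For $\alpha\in\mathbb R^E$, put $\alpha(y)=\sum_e|y|_e\,\alpha_e$.

A **context** completes a fragment to an MRM. It supplies the states outside $A$, which include $O$ and the goal, and all transitions leaving those states. These transitions may enter $A$ only at inputs, and the initial state is not in $A\setminus I$.

We will need to differentiate path sums. Let $\Omega_G$ be the open set of all $(p,r)\in(0,\infty)^E\times\mathbb R^E$ for which the $A\times A$ matrix given by $p$ has spectral radius below $1$. Every state reaches an output, so $X_G\subseteq\Omega_G$. Locally uniformly on $\Omega_G$, the total weight $\sum\mathbf P(y)$ of the paths of length $\ell$ decays exponentially in $\ell$, while $R(y)$ and $|y|_e$ are $O(\ell)$.

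Consequently, if $g$ is $C^1$ and $g,g'$ are polynomially bounded, then $\sum_{y\in\Pi_{st}}\mathbf P(y)g(R(y))$ is a $C^1$ function on $\Omega_G$. In the coordinates $(\log p,r)$, its derivative in the direction $(\alpha,\beta)$ is
$$\sum_{y\in\Pi_{st}}\mathbf P(y)\big(\alpha(y)\,g(R(y))+\beta(y)\,g'(R(y))\big).\tag{1}$$
A function $g$ given only on $[0,\infty)$ is first extended by its tangent at $0$. The same decay shows that every non-zero reward measure lies in $\mathfrak M$.

## 3 Summaries and Rank

We fix a property $\Phi$ and define the two quantities that our results relate.

### 3.1 Summaries

**Definition 3.** Two fragments with the same inputs and outputs are **interchangeable** if, in every context, they give the same reachability probability and, when it is positive, the same value of $\Phi$.

A **summary** of size $k$ for $G$ is a map $\sigma\colon X_G\to\mathbb R^k$ such that

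1. $(G,x)$ and $(G,x')$ are interchangeable whenever $\sigma(x)=\sigma(x')$, and
2. $\sigma$ is continuous on some dense open subset of $X_G$.

We write $\operatorname{cost}(G,\Phi)$ for the least size of a summary.

Some regularity is necessary, since one could otherwise interleave the digits of all labels into one number. Condition 2 permits case distinctions, and it holds for every semialgebraic map. We assume nothing about how $\Phi$ is recovered from the summary.

### 3.2 The Rank of a Property

**Definition 4.** For $\mu,\nu\in\mathfrak M$, write $\mu\sim\nu$ if $|\mu|=|\nu|$ and
$$\Phi(\lambda+p\,\delta_a*\mu)=\Phi(\lambda+p\,\delta_a*\nu)\tag{2}$$
for all $a\in K$, $p\in(0,1]$ and finitely supported measures $\lambda\ge0$ on $K$ with $|\lambda|\le1-p$.

A Borel function $f$ on $K$ with $f/w$ bounded is **observable** if $\mu\sim\nu$ implies $\int f\,d\mu=\int f\,d\nu$. Let $V$ be the vector space of continuous observable functions. The **rank** of $\Phi$ is $\mathrm{rk}\,\Phi=\dim V$.

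Constants are observable, so the rank is at least $1$. Sect. 5 computes the ranks of the standard properties.

**Lemma 1.** *If $(G,x)$ and $(G',x')$ are interchangeable, then $\int f\,d\mu^x_{st}=\int f\,d\mu^{x'}_{st}$ for all observable $f$, $s\in I$ and $t\in O$.*

*Proof.* Take a fresh initial state with a transition labelled $(p,a)$ to $s$. For each atom of $\lambda$, add a separate path from it to the goal, with the atom's mass as probability and its position as reward. Connect $t$ to the goal with label $(1,0)$, and give the other outputs no transitions. The resulting reward measure is $\lambda+p\,\delta_a*\mu^x_{st}$. Hence $\mu^x_{st}\sim\mu^{x'}_{st}$, or both measures are zero. ∎

The next lemma adapts the classical argument for translation-invariant function spaces, cf. [3]. Let $V^\infty$ consist of the smooth functions $g\in V$ for which every $g^{(i)}/w$ is bounded.

**Lemma 2.**

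1. *If $\mathrm{rk}\,\Phi\ge N$, there are $g_0,\dots,g_{N-1}\in V^\infty$ such that $g_j(u)-u^j$ and its first $N-1$ derivatives vanish at $0$.*
2. *If $\mathrm{rk}\,\Phi=n<\infty$, then $V$ is the solution space of $\chi(d/du)g=0$ for a monic real polynomial $\chi$ of degree $n$ with $\chi(0)=0$. In particular, $V$ consists of exponential polynomials.*

*Proof.* If $\mu\sim\nu$ and $a\in K$, then $\delta_a*\mu\sim\delta_a*\nu$. So translates of observable functions are observable. Let $f$ be observable and let $\varphi$ be smooth with compact support in $(0,1)$. By Fubini's theorem and differentiation of $\varphi$,
$$f_\varphi(u)=\int f(u+a)\varphi(a)\,da\quad\text{lies in }V^\infty.\tag{3}$$
A continuous $f$ is a pointwise limit of such functions. Linear independence of $N$ functions is witnessed at $N$ points, so $\mathrm{rk}\,\Phi\ge N$ implies $\dim V^\infty\ge N$.

Consider the map $g\mapsto(g(0),\dots,g^{(N-1)}(0))$ from $V^\infty$ to $\mathbb R^N$. If it is not onto, some non-trivial relation $\sum_{i<N}b_ig^{(i)}(0)=0$ holds on $V^\infty$. Applying it to translates gives $\sum_{i<N}b_ig^{(i)}=0$ on all of $K$. The solution space of this equation has dimension below $N$. This proves part 1.

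In part 2 we have $V=V^\infty$, and the map cannot be onto for $N=n+1$. So $V$ solves a non-trivial equation of order at most $n$. By dimension, the order is $n$ and $V$ is the whole solution space. Finally, $1\in V$ gives $\chi(0)=0$. ∎

## 4 The Cost of Abstraction

We state the results in Sect. 4.1, prove the upper bounds in Sect. 4.2, and prove the lower bounds in Sect. 4.3.

### 4.1 Results

**Theorem 1.** *Let $G$ be a shape and $\Phi$ a property.*

1. *If $\mathrm{rk}\,\Phi=\infty$, then $\operatorname{cost}(G,\Phi)=2c(G)$.*
2. *If $G$ has one input and one output, then*
$$\operatorname{cost}(G,\Phi)\ \ge\ \min\{\mathrm{rk}\,\Phi,\ 2c(G)\},$$
*with equality if $\Phi$ is continuous.*

When the result of the abstraction has to be an MRM again, no regularity assumption is needed.

**Theorem 2.** *Suppose that $\mathrm{rk}\,\Phi=\infty$, or that $G$ has one input and one output. There is a non-empty open set $U\subseteq X_G$ such that, for almost every $x\in U$, each fragment $(G',x')$ interchangeable with $(G,x)$ satisfies*
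$$2c(G')\ \ge\ \min\{\mathrm{rk}\,\Phi,\ 2c(G)\}.$$

**Corollary 1.** *Let $K=\mathbb R$ and let $\Phi$ be continuous. Every fragment with one input and one output is interchangeable with a single transition if and only if $\Phi$ is a function of the reachability probability and the expected reward.*

*Example 1.* The set $\{s_2,s_5,s_6\}$ in [11, Fig. 1] has six transitions, two non-input states and two outputs, so $c=4$. Path abstraction stores four numbers for it. Preserving CVaR on this shape takes exactly eight.

*Example 2.* Take $n$ states, one input, one output and all possible transitions. Then $c=n^2+1$. The $k$-th moment takes exactly $\min\{k+1,\,2n^2+2\}$ numbers, and a quantile takes exactly $2n^2+2$.

### 4.2 Proofs of the Upper Bounds

The first summary moves all labels off a spanning forest, as in path profiling [4]. Choose one transition into each non-input state of $A$ so that the chosen set $F$ is a forest rooted at the inputs. Then $|E\setminus F|=c(G)$.

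**Lemma 3.**

1. *There is a continuous map $x\mapsto\bar x$ from $X_G$ to $\Omega_G$ that labels every transition of $F$ by $(1,0)$ and preserves $\mathbf P(y)$ and $R(y)$ on all input-output paths. Hence $\operatorname{cost}(G,\Phi)\le2c(G)$.*
2. *If $\alpha\in\mathbb R^E$ vanishes on $F$ and $\alpha(y)=0$ for all input-output paths $y$, then $\alpha=0$.*

*Proof.* For $v\in A$, let $\pi_v$ be the forest path from a root to $v$. For $v\in O$, let $\pi_v$ be the trivial path, with probability $1$ and reward $0$. For $e=vv'$, set
$$\bar p_e=\frac{\mathbf P(\pi_v)\,p_e}{\mathbf P(\pi_{v'})},\qquad \bar r_e=R(\pi_v)+r_e-R(\pi_{v'}).$$
These labels are $(1,0)$ on $F$, and the corrections telescope along input-output paths. The matrices of $p$ and $\bar p$ on $A$ are similar, so $\bar x\in\Omega_G$. A context uses the fragment only through its input-output paths. Thus the $2c(G)$ numbers outside $F$ form a summary.

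For part 2, choose a path $\tau_v$ from each $v$ to an output, trivial if $v\in O$. The input-output path $\pi_v\tau_v$ shows that $\alpha(\tau_v)=0$ for $v\in A$. For $e=vv'$, the path $\pi_v\,e\,\tau_{v'}$ then shows that $\alpha_e=0$. ∎

The second summary stores integrals of observable functions, so we first show that these determine a continuous property. The proof adapts the argument of Dubra, Maccheroni and Ok for incomplete preferences [8].

**Lemma 4.** *Let $\Phi$ be continuous and $\mu,\nu\in\mathfrak M$. If $\int f\,d\mu=\int f\,d\nu$ for all $f\in V$, then $\Phi(\mu)=\Phi(\nu)$.*

*Proof.* By continuity, $\sim$ is closed under the limits of Definition 1. Also, (2) extends to all $\lambda\in\mathfrak M$ with $|\lambda|\le1-p$, by rounding $\lambda$ towards $0$ onto finer and finer finite grids. It follows that
$$\mu\sim\nu\quad\Longrightarrow\quad\lambda+p\mu\sim\lambda+p\nu\qquad\text{whenever }|\lambda|\le1-p.\tag{4}$$
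Two applications of (4) show that convex combinations of equivalent pairs are equivalent. Hence
$$J=\{b(\mu-\nu):\mu\sim\nu,\ b>0\}$$
is a vector space.

*Step 1: if $\mu,\nu\in\mathfrak M$ and $\mu-\nu\in J$, then $\mu\sim\nu$.* Write $\mu-\nu=b(\omega'-\omega)$ with $\omega'\sim\omega$, and put $p=1/(1+b)$. Then $p\mu+(1-p)\omega=p\nu+(1-p)\omega'$, so (4) gives
$$p\mu+(1-p)\omega\ \sim\ p\nu+(1-p)\omega.\tag{5}$$
Whenever (5) holds, two more applications of (4) give
$$\frac{2p\mu+(1-p)\omega}{1+p}\ \sim\ \frac{p\mu+p\nu+(1-p)\omega}{1+p}\ \sim\ \frac{2p\nu+(1-p)\omega}{1+p}.$$
So (5) also holds with $2p/(1+p)$ in place of $p$. Iterating sends $p$ to $1$, and the limit is $\mu\sim\nu$.

*Step 2: $J$ is weak-star closed.* Let $C$ be the separable Banach space of continuous $f$ for which $f/w$ vanishes at infinity, with norm $\sup|f|/w$. Its dual consists of the signed measures whose total variation integrates $w$. By the Krein–Šmulian theorem, a convex subset of the dual of a separable Banach space is weak-star closed if it is sequentially so [7, Sect. V.12].

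Let $\xi_j\in J$ converge weak-star to $\xi\ne0$. The sequence is bounded, so after scaling we may assume that all $\xi_j$ are non-zero and have norm at most $1$. Their positive and negative parts have equal mass and lie in $\mathfrak M$. By Step 1, $\xi_j^+\sim\xi_j^-$.

The bound on the integrals of $w$ makes both sequences tight. Along a subsequence they converge weakly, and hence weak-star, to measures $\mu'$ and $\nu'$. These have equal mass and $\mu'-\nu'=\xi\neq 0$, so both lie in $\mathfrak M$. Thus $\mu'\sim\nu'$ and $\xi\in J$.

*Step 3.* Every $f\in C$ that annihilates $J$ lies in $V$. By Step 2 and the Hahn–Banach theorem, a difference $\mu-\nu$ that annihilates $V$ therefore lies in $J$. Step 1 gives $\mu\sim\nu$, and (2) with $p=1$ and $a=0$ gives the claim. ∎

**Lemma 5.** *If $\Phi$ is continuous and $\mathrm{rk}\,\Phi=n<\infty$, then $\operatorname{cost}(G,\Phi)\le n\,|I|\,|O|$.*

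*Proof.* Take $\chi$ from Lemma 2 and work in the $n$-dimensional algebra $\mathbb R[z]/(\chi)$. The function $u\mapsto\exp(uz)$ is annihilated by $\chi(d/du)$, and its $i$-th derivative at $0$ is $z^i$. So its coordinates in the basis $1,z,\dots,z^{n-1}$ form a basis of $V$.

The weight $W(y)=\mathbf P(y)\exp(R(y)z)$ is multiplicative along paths. We store
$$W_{st}=\sum_{y\in\Pi_{st}}W(y)\qquad(s\in I,\ t\in O).\tag{6}$$
Functions in $V$ are polynomially bounded, so these sums converge absolutely and depend continuously on the labelling.

Now fix a context. The sum of $W$ over all paths to the goal also converges absolutely. Group these paths by the path obtained when each maximal passage through $A$ is replaced by a single step. The sum over one group is a product of values $W_{st}$ and weights of transitions of the context.

Hence (6) determines $\int\exp(uz)\,d\mu$ for the reward measure $\mu$ of the whole MRM. This gives $\int f\,d\mu$ for all $f\in V$. It therefore gives $|\mu|$, and $\Phi(\mu)$ by Lemma 4. ∎

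For $\chi=z^2$ we get $W_{st}=\mathbf P'(st)\,(1+R'(st)z)$, where $\mathbf P'$ and $R'$ are the probability and normalised reward stored in [11].

### 4.3 Proofs of the Lower Bounds

Put $D=2c(G)$, and let $M^{st}_j(x)=\int u^j\,d\mu^x_{st}$. We first show that these moments vary in $D$ independent directions. The idea is to differentiate the Laplace transform. With one input and one output, an exponential reweighting of the transitions then turns a Wronskian into the Jacobian of the *first* $D$ moments.

**Lemma 6.** *There are an interior point $x^*$ of $X_G$ and an integer $N$ such that the differentials at $x^*$ of the functions $M_j^{st}$ with $j<N$ span a space of dimension at least $D$. If $G$ has one input and one output, we can take $N=D$.*

*Proof.* Choose an interior point $x$ whose rewards are positive and linearly independent over $\mathbb Q$. Two paths with the same reward then have the same transition counts. Let $Z$ be the $D$-dimensional space of directions $\zeta=(\alpha,\beta)$ for which $\alpha$ and $\beta$ vanish on $F$. Define
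$$h^{st}_\zeta(z)=\sum_{y\in\Pi_{st}}\mathbf P(y)\big(\alpha(y)+z\beta(y)\big)e^{zR(y)}.\tag{7}$$
By the exponential decay noted in Sect. 2.2, this function is analytic on a strip $|\operatorname{Re}z|<\eta$. By (1), its $j$-th derivative at $0$ is the derivative of $M^{st}_j$ at $x$ in the direction $\zeta$.

We claim that $\zeta\mapsto(h^{st}_\zeta)_{s,t}$ is injective on $Z$. Suppose that all $h_\zeta^{st}$ vanish, and fix $s$ and $t$. For real $\tau$ we have $a(\tau)+i\tau\,b(\tau)=0$, where
$$a(\tau)=\sum_{y}\mathbf P(y)\alpha(y)e^{i\tau R(y)},\qquad b(\tau)=\sum_{y}\mathbf P(y)\beta(y)e^{i\tau R(y)}.$$
Both series have absolutely summable coefficients. So $a$ is bounded, and $b(\tau)\to0$ as $|\tau|\to\infty$. For every real $\rho$, dominated convergence gives
$$0=\lim_{L\to\infty}\frac1{2L}\int_{-L}^{L}b(\tau)e^{-i\tau\rho}\,d\tau=\sum_{y:\,R(y)=\rho}\mathbf P(y)\beta(y).$$
All paths in the last sum have the same value $\beta(y)$, so this value is $0$. Hence $b=0$ and $a=0$, and the same averaging gives $\alpha(y)=0$ for all $y$. Lemma 3(2) now yields $\zeta=0$, proving the claim.

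Since $Z$ is finite-dimensional and the functions (7) are analytic, finitely many of their Taylor coefficients already determine $\zeta$. This proves the first statement, with $x^*=x$.

Now assume one input and one output, and let $\zeta_1,\dots,\zeta_D$ be a basis of $Z$. The functions $h_{\zeta_i}$ are real analytic and linearly independent on $(-\eta,\eta)$. The Wronskian of linearly independent analytic functions is not identically zero [5]. So there are arbitrarily small real $z_0$ with
$$\det\big(h_{\zeta_i}^{(j)}(z_0)\big)_{1\le i\le D,\ 0\le j<D}\ne0.\tag{8}$$

Let $x^*=(p_e\exp(z_0r_e),\,r_e)_{e\in E}$, which is interior for small $z_0$. Under $x^*$, a path $y$ has probability $\mathbf P(y)e^{z_0R(y)}$. Therefore the function (7), formed at $x^*$ in the direction $(\alpha+z_0\beta,\beta)$, equals $h_{(\alpha,\beta)}(z+z_0)$. So the matrix in (8) consists of directional derivatives of $M_0,\dots,M_{D-1}$ at $x^*$, and their differentials are independent. ∎

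The moments themselves need not be observable. We reach them by shrinking the rewards.

**Lemma 7.** *Suppose that $\mathrm{rk}\,\Phi=\infty$, or that $G$ has one input and one output. Put $d=\min\{\mathrm{rk}\,\Phi,D\}$. There are a non-empty open set $U$ in the interior of $X_G$ and a $C^1$ map $\Gamma\colon U\to\mathbb R^d$ of rank $d$ everywhere, each of whose coordinates has the form $x\mapsto\int g\,d\mu^x_{st}$ with $g\in V^\infty$.*

*Proof.* Take $x^*$ from Lemma 6. With one input and one output, put $N=d$. Otherwise take $N$ from Lemma 6. In both cases $N\le\mathrm{rk}\,\Phi$, and some $d$ of the functions $M^{st}_j$ with $j<N$ have independent differentials at $x^*$.

Take $g_0,\dots,g_{N-1}$ from Lemma 2. For $0<\varepsilon\le1$, put $g_{j,\varepsilon}(u)=\varepsilon^{-j}g_j(\varepsilon u)$. Since $g_j^{(N)}/w$ is bounded, Taylor's theorem gives a constant $B$ such that, on $K$,
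$$|g_{j,\varepsilon}(u)-u^j|\le B\,\varepsilon^{N-j}|u|^Nw(u),$$
$$|g'_{j,\varepsilon}(u)-(u^j)'|\le B\,\varepsilon^{N-j}|u|^{N-1}w(u).$$

Let $x_\varepsilon$ be $x$ with all rewards multiplied by $\varepsilon$, and consider
$$x\ \longmapsto\ \varepsilon^{-j}\int g_j\,d\mu^{x_\varepsilon}_{st}=\sum_{y\in\Pi_{st}}\mathbf P(y)\,g_{j,\varepsilon}(R(y)).$$
By (1) and the two estimates, the differential of this function at $x^*$ tends to that of $M^{st}_j$ as $\varepsilon\to0$. For small $\varepsilon$, the $d$ selected differentials thus remain independent.

The map $x\mapsto x_\varepsilon$ is a diffeomorphism of the interior of $X_G$. So the corresponding $d$ functions $x\mapsto\int g_j\,d\mu^x_{st}$ have independent differentials at $x^*_\varepsilon$, and hence on a neighbourhood $U$ of it. ∎

*Proof (of Theorem 1).* The upper bounds are Lemmas 3 and 5. For the lower bounds, let $\sigma$ be a summary of size $k$, and take $d$, $U$ and $\Gamma$ from Lemma 7.

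The map $\sigma$ is continuous on a non-empty open subset of $U$. By the inverse function theorem, this subset contains a $d$-dimensional open disc on which $\Gamma$ is injective. By Lemma 1, $\sigma(x)=\sigma(x')$ implies $\Gamma(x)=\Gamma(x')$. So $\sigma$ maps the disc continuously and injectively into $\mathbb R^k$. Invariance of domain gives $k\ge d$. ∎

*Proof (of Theorem 2).* Take $d$, $U$ and $\Gamma$ from Lemma 7. Let $G'$ be a shape with the same inputs and outputs and with $2c(G')<d$. The path sums that define $\Gamma$ also define a $C^1$ map $\Gamma'\colon\Omega_{G'}\to\mathbb R^d$.

If $(G',x')$ is interchangeable with $(G,x)$, then Lemmas 1 and 3 give $\Gamma(x)=\Gamma'(\overline{x'})$. The points $\overline{x'}$ lie in an affine subspace of dimension $2c(G')<d$. The image under $\Gamma'$ of its intersection with $\Omega_{G'}$ is a null set in $\mathbb R^d$.

Up to renaming there are countably many shapes $G'$, so the union of these images is null. Since $\Gamma$ has rank $d$, it is locally a projection in $C^1$ coordinates. By Fubini's theorem, the preimage of the union is null in $U$. ∎

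*Proof (of Corollary 1).* The abstraction of [11] proves the "if" direction. Conversely, a single transition has cyclomatic number $1$. Theorem 2, applied to a shape with $c(G)=2$, therefore gives $\mathrm{rk}\,\Phi\le2$.

In Lemma 2 we then have $\chi=z$ or $\chi=z(z-\theta)$ with $\theta$ real. The function $e^{\theta u}$ is polynomially bounded on $\mathbb R$ only if $\theta=0$. So $V\subseteq\operatorname{span}\{1,u\}$, and Lemma 4 finishes the proof. ∎

## 5 Standard Properties

Variance, quantiles and CVaR below refer to the reward conditioned on reaching the goal, that is, to $\mu/|\mu|$.

**Theorem 3.**

1. *For $q>k$, the $k$-th moment $\int u^k\,d\mu$ is continuous and has rank $k+1$. For $q>2$, the variance is continuous and has rank $3$.*
2. *The following properties have infinite rank:*
   - *the expected utility $\int f\,d\mu$, if $f$ is continuous, $f/w$ is bounded, and $f$ is not an exponential polynomial on $K$;*
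   - *the reward-bounded reachability probability $\mu(u\le b)$, for each $b>0$;*
   - *the $\kappa$-quantile and the CVaR at level $\kappa$, for each $\kappa\in(0,1)$.*

*Proof.* Continuity in part 1 follows from uniform integrability. Suppose that $\Phi$ depends only on the moments of orders $0,\dots,k$. Then measures that share these moments are equivalent under $\sim$. An observable function therefore annihilates every finitely supported signed measure that annihilates $1,u,\dots,u^k$. By Lagrange interpolation, it is a polynomial of degree at most $k$.

For the $k$-th moment, $u^k$ is observable, and its translates span all such polynomials. The variance is not determined by the moments of orders $0$ and $1$. By Lemma 4, its space $V$ contains a quadratic polynomial, whose translates span a space of dimension $3$.

For part 2, Lemma 2 shows that it suffices to find an element of $V$ that is not an exponential polynomial. For an expected utility, take $f$ itself. Now fix $b>0$.

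*Reward-bounded reachability.* The indicator of $\{u\le b\}$ is observable. Smoothing it as in (3) gives an element of $V$ that is non-zero at $0$ and vanishes on a half-line. Such a function is not analytic.

*Quantiles.* Here $\Phi(\mu)=\inf\{a:\mu(u\le a)\ge\kappa|\mu|\}$. We show that the same indicator is observable. Suppose that $|\mu|=|\nu|$ and $\mu(u\le b)>\nu(u\le b)$. Put $p=\frac12\min\{\kappa,1-\kappa\}$ and
$$\lambda=\Big(\tfrac\kappa2-p\,\mu(u\le b)\Big)\delta_b+\Big(\tfrac{1-\kappa}2-p\,\mu(u>b)\Big)\delta_{b+1}.$$
Both $\lambda+p\mu$ and $\lambda+p\nu$ have mass $\frac12$. The first gives mass $\kappa/2$ to $\{u\le b\}$, and the second gives less. So the first quantile is at most $b$ and the second exceeds $b$. Hence $\mu\not\sim\nu$.

*CVaR.* The mean of the upper $\kappa$-tail is
$$\Phi(\mu)=\min_a\Big(a+\frac1{\kappa|\mu|}\int(u-a)^+\,d\mu\Big).$$
Take the same $p$ and $\lambda=\frac12\delta_b$. After normalisation, $\lambda+p\mu$ has mass at most $\kappa$ above $b$ and at most $1-\kappa$ below $b$. The minimum is therefore attained at $a=b$, and
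$$\Phi(\lambda+p\mu)=b+\frac{p}{\kappa\,(\frac12+p|\mu|)}\int(u-b)^+\,d\mu .$$
Thus $(u-b)^+$ lies in $V$, and it is not analytic. ∎

*Remark 1.* Continuity cannot be dropped from the equality in Theorem 1(2). For $K=[0,\infty)$, let $\Phi(\mu)$ be the least point of the support of $\mu$. All measures $\frac12(\delta_0+\delta_a)$ are equivalent, so the rank is $1$. Yet a summary of a single transition must determine both its probability and its reward, which takes two numbers.

## 6 Conclusion and Future Work

For continuous properties and fragments with one input and one output, no exact summary is smaller than the better of two simple ones: the integrals of the observable functions, or the labels outside a spanning forest. For reward-bounded reachability, quantiles and CVaR, the second is optimal on every shape. Path abstraction therefore cannot be extended to these queries with a bounded number of reals per transition, unless it gives up exactness or the regularity in Definition 3.

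Several questions remain open. For continuous properties of finite rank and shapes with several inputs or outputs, we have the upper bound $\min\{|I|\,|O|\,\mathrm{rk}\,\Phi,\ 2c(G)\}$ but no exact formula. Our lower bounds vary the rewards continuously and make them small, so they do not cover fixed integer rewards. They also say nothing about summaries that tolerate a fixed error.
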